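# Efficiency bounds for estimating the residual variance and the signal-to-noise ratio from cohort summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dicker's moment estimators of the residual variance, the signal strength and the signal-to-noise ratio converge at the optimal rate, but likelihood methods can have a much smaller asymptotic variance. We determine how much of this improvement survives when the sample is divided among cohorts that release only summaries. We assume Gaussian errors, $d$ Gaussian predictors with known covariance, and $d/n\to\rho\in(0,\infty)$. Suppose that every cohort holds $o(n)$ observations and releases one message, which may be any function of its data. If the messages total $o(nd)$ bits, then no estimator has smaller local asymptotic minimax risk than Dicker's, constant included. For such cohorts and any fixed number of rounds of communication, we give the bound in closed form. When there are $o(n/\log n)$ cohorts, these bounds are attained within the budget, and $\epsilon nd$ bits suffice to beat the one-round bound for the residual variance. For a fixed number of cohorts of comparable size, the exact constant is the value of a quadratic variational problem.

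## 1. Introduction

We observe $y\in\mathbb R^n$ and an $n\times d$ matrix $X$ satisfying
$$y=X\beta+\varepsilon,\tag{1}$$
where $\beta\in\mathbb R^d$ is unknown and the errors have variance $\sigma^2$. For standardized predictors the signal strength is $\tau^2=\|\beta\|^2$. Put $\theta=(\sigma^2,\tau^2)^T$. Dicker (2012) proved that $\hat\theta=(\hat\sigma^2,\hat\tau^2)^T$, where
$$\hat\sigma^2=\frac{(d+n+1)\|y\|^2-\|X^Ty\|^2}{n(n+1)},\qquad \hat\tau^2=\frac{\|X^Ty\|^2-d\|y\|^2}{n(n+1)},\tag{2}$$
is unbiased and asymptotically normal for Gaussian data when $d/n$ converges, with no sparsity assumption. His paper ends by asking whether other statistics do better, and for a unified treatment of efficiency.

Verzelen and Gassiat (2018) showed that the rate of (2) is optimal. The constant is not: Dicker and Erdogdu (2016) obtained smaller variances by maximizing a random-effects likelihood. Their estimator, like that of Janson, Barber and Candès (2017), uses the singular value decomposition of the pooled matrix $X$.

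The estimators (2) need much less, because $\|y\|^2$ and $X^Ty$ are sums over observations. If the data are held by separate cohorts, each need only report $d+1$ numbers. Genetic studies commonly share summaries of this kind, and heritability is routinely estimated from them (Bulik-Sullivan et al., 2015). The accuracy of likelihood methods can be recovered if $X^TX$ is also shared (Li, Mazumder and Lin, 2023), but that matrix is of the same order of size as the data. One might hope that a well-chosen summary of intermediate size would recover part of the loss.

We show that, when the cohorts are small, it recovers nothing. *Among all estimators computed from one round of summaries of total length $o(nd)$ bits, Dicker's estimators are asymptotically efficient.* Interaction does help, and we find the exact bound after $r$ rounds for every fixed $r$. For instance, if $\rho=\sigma^2=\tau^2=1$, the best asymptotic variance for $\sigma^2$ is $12$ after one round, $6.68$ after two, and $6.47$ with the pooled data.

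### 1.1. Distributional and communication assumptions

Throughout, $X$ has iid $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $d/n\to\rho\in(0,\infty)$. Any known positive definite predictor covariance reduces to this case.

The observations are partitioned, independently of their values, into $K$ cohorts of sizes $n_1,\dots,n_K$. Let $J_k$ be the $n\times n$ coordinate projection onto cohort $k$, and write
$$X_k=J_kX,\qquad y_k=J_ky,\qquad W_k=X_k^TX_k/n,\qquad G=XX^T/n.$$

An *$r$-round protocol with $B$ bits* has a public random element $\omega$, independent of the data. In each of $r$ rounds the cohorts post messages simultaneously. The message of cohort $k$ is a measurable function of $(X_k,y_k)$, of $\omega$, and of all messages from earlier rounds. For each $\omega$, the list of all messages takes at most $2^B$ values. An estimator is any measurable function of $\omega$ and the messages. Computation is unrestricted, and private randomness can be included in $\omega$.

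The target is $g(\theta)$, where $g:\mathbb R^2\to\mathbb R$ is twice continuously differentiable with compact support. The parameter will stay in a compact subset of $(0,\infty)^2$, so this covers $\sigma^2$, $\tau^2$ and $\tau^2/\sigma^2$ after a cutoff away from that set.

### 1.2. Earlier lower bounds

Zhang et al. (2013), Braverman et al. (2016) and Barnes, Han and Özgür (2020) give minimax rates under communication constraints. In Gaussian location and regression models, their bounds reduce to the unconstrained rate once each machine may send order $d$ bits. Hadar et al. (2019) obtain a sharp constant in a different problem, where two parties estimate a scalar correlation.

Lower bounds of order $d^2$ bits are known for one-round convex optimization (Arjevani and Shamir, 2015) and for streaming regression (Dagan, Kur and Shamir, 2019; Sharan, Sidford and Valiant, 2019). The multi-round bounds of Arjevani and Shamir, and the exact bounds of Celentano, Montanari and Wu (2020), restrict the form of the algorithm.

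The results in the last paragraph concern recovery of a vector. Our problem concerns the $n^{-1/2}$ fluctuations of a scalar. A single number of $O(\log n)$ bits would give full efficiency if any cohort could compute it. We know of no earlier sharp efficiency bound for $\sigma^2$ or $\tau^2$ under a communication constraint.

### 1.3. Additional remarks

Several ideas in the proofs come from elsewhere. The variational problem (3) below is a restricted form of Rao's (1971) minimum variance quadratic unbiased estimation. Combining the van Trees argument (Gill and Levit, 1995) with conditional expectations given the messages follows Barnes, Han and Özgür (2020). Our induction over rounds is a Gaussian analogue of pointer chasing (Nisan and Wigderson, 1993). Lemma A4 is in the spirit of the inner product inequalities of Chakrabarti and Regev (2012) and Vidick (2012). The statistic used for Proposition 2 resembles the chain statistics of Kong and Valiant (2018).

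### 1.4. Overview of the paper

Section 2 treats small cohorts and Section 3 treats a fixed number of cohorts. Section 4 evaluates the bounds in an example, and Section 5 lists limitations. All proofs are in the Appendix.

## 2. Small cohorts: $\max_k n_k=o(n)$

### 2.1. Motivation and the basic bound

In one round the cohorts can compute $b_0=X^Ty/\sqrt n$. In round $i+1$ they can compute $b_i=\sum_kW_kb_{i-1}$. Since $b_i^Tb_j=y^TG^{i+j+1}y$, after $r$ rounds they know $y^TPy$ for every $P$ in
$$\mathcal V_r=\{p(G):\ p\text{ is a polynomial of degree at most }2r-1\}.$$

Let $\Gamma=\sigma^2I+\tau^2G/\rho$, and define
$$\langle P,Q\rangle=\lim n^{-1}E\operatorname{tr}(P^TQ),\qquad |P|^2=\langle P,P\rangle.$$
The mean of $n^{-1}y^TPy$ tends to $\sigma^2\langle P,I\rangle+\tau^2\langle P,G\rangle/\rho$. Among these statistics, the smallest asymptotic variance for estimating $\lambda^T\theta$ is
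$$V_r(\theta,\lambda)=2\inf\big\{\langle P,\Gamma P\Gamma\rangle:\ P\in\mathcal V_r,\ \langle P,I\rangle=\lambda_1,\ \langle P,G\rangle=\rho\lambda_2\big\}-\frac{2\lambda_2^2\tau^4}{\rho},\tag{3}$$
by formula (11) in the Appendix. The minimization can be carried out explicitly.

**Proposition 1** [Closed form]. *Define $q\in(0,1)$ by $q+q^{-1}=\sqrt\rho\,(1+\sigma^2/\tau^2)+1/\sqrt\rho$, and let*
$$z=\begin{pmatrix}q\lambda_1+\sqrt\rho(\lambda_2-\lambda_1)\\ q^{-1}\lambda_1+\sqrt\rho(\lambda_2-\lambda_1)\end{pmatrix},\qquad 
\Lambda_r=\begin{pmatrix}\sum_{j=1}^{2r}q^{2j}&2r\\2r&\sum_{j=1}^{2r}q^{-2j}\end{pmatrix}.$$
*Then*
$$V_r(\theta,\lambda)=2(\lambda^T\theta)^2+\frac{2\tau^4}{\rho}\big(z^T\Lambda_r^{-1}z-\lambda_2^2\big).\tag{4}$$

### 2.2. Efficiency

The main result is that arbitrary messages and arbitrary estimators do no better than these quadratic forms.

**Theorem 1** [Lower bound]. *Suppose that $\max_kn_k=o(n)$. Fix $r\ge1$ and $\theta_0\in(0,\infty)^2$. For any estimators $\hat g$ based on $r$-round protocols with $o(nd)$ bits,*
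$$\liminf_{n\to\infty}\ \sup_{(\beta,\sigma^2):\,\|\theta-\theta_0\|\le n^{-1/3}}nE\{\hat g-g(\theta)\}^2\ \ge\ V_r\{\theta_0,\nabla g(\theta_0)\}.\tag{5}$$

**Theorem 2** [Attainability]. *Fix $r\ge1$ and a compact rectangle $D\subset(0,\infty)^2$. There is an $r$-round protocol with $O(Kd\log n)$ bits, and an estimator $\hat g$, such that*
$$nE\{\hat g-g(\theta)\}^2-V_r\{\theta,\nabla g(\theta)\}\to0$$
*uniformly over $(\beta,\sigma^2)$ with $\theta\in D$. For $r=1$ one may take $\hat g=g(\hat\theta)$, computed from rounded summaries.*

*Remark 1.* If $K=o(n/\log n)$, this protocol uses $o(nd)$ bits and the two theorems match. For example, with $\sqrt n$ cohorts of equal size, raising the total budget from order $n^{3/2}\log n$ to $n^2/\log\log n$ does not change the optimal constant.

When $r=1$, the two constraints in (3) determine $P$, so $V_1$ is the asymptotic variance of (2).

**Corollary 1** [Efficiency of Dicker's estimators]. *Suppose that $\max_kn_k=o(n)$ and $K=o(n/\log n)$. Then $g(\hat\theta)$ is locally asymptotically minimax among estimators based on one round and $o(nd)$ bits. With $s^2=\sigma^2+\tau^2$, the optimal constants for $\sigma^2$, $\tau^2$ and $\tau^2/\sigma^2$ are the variances found by Dicker (2012):*
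$$2(\rho s^4+\sigma^4+\tau^4),\qquad 2\{(1+\rho)s^4-\sigma^4+3\tau^4\},\qquad 2\sigma^{-8}\{(1+\rho)s^8-\sigma^4s^4\}.$$

*Remark 2.* Let $V_\infty=\lim_rV_r$. This is the bound for the pooled data (see Remark 3). Writing $\Lambda_{ij}$ for the entries of $\Lambda_r$,
$$z^T\Lambda_r^{-1}z=\frac{z_1^2}{\Lambda_{11}}+\frac{(z_2-2rz_1/\Lambda_{11})^2}{\Lambda_{22}-4r^2/\Lambda_{11}}.$$
For the target $\sigma^2$ we have $z_1<0<z_2$, because $q<\min(\rho^{1/2},\rho^{-1/2})$. Hence $V_r-V_\infty$ is positive and of exact order $r^2q^{4r}$. The loss decays geometrically, but no fixed number of rounds removes it.

### 2.3. The number of bits

The budget $o(nd)$ in Corollary 1 cannot be enlarged to any positive multiple of $nd$.

**Proposition 2** [Sharpness]. *Suppose that $\max_kn_k=o(n)$ and $K=o(n/\log n)$. For every $\epsilon>0$ and compact $D\subset(0,\infty)^2$, there are $c>0$ and one-round protocols with at most $\epsilon nd$ bits, whose estimators $\tilde\sigma^2$ satisfy*
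$$nE(\tilde\sigma^2-\sigma^2)^2\le 2(\rho s^4+\sigma^4+\tau^4)-c$$
*for all large $n$ and all $(\beta,\sigma^2)$ with $\theta\in D$.*

## 3. Fixed $K$

Now let $K$ be fixed, with $n_k/n\to\alpha_k>0$. A cohort of this size can do useful computation between rounds, so more quadratic forms become available.

A *matrix polynomial* is a finite linear combination, with coefficients not depending on $n$, of products
$$J_{k_0}GJ_{k_1}G\cdots GJ_{k_m},\qquad m\ge0.\tag{6}$$
The limit $\langle P,Q\rangle$ exists for matrix polynomials. For fixed $K$, we redefine $\mathcal V_r$ as the space of symmetric linear combinations of those products (6) in which $k_{i-1}\neq k_i$ for at most $2r-1$ values of $i$. We define $V_r$ by (3), using this space.

**Theorem 3.** *Suppose that $K$ and $r$ are fixed and $n_k/n\to\alpha_k>0$ for each $k$.*

(i) [Lower bound] *Inequality (5) holds for all estimators based on $r$-round protocols with $o(nd)$ bits.*

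(ii) [Attainability] *For every $\delta>0$ and compact rectangle $D\subset(0,\infty)^2$, there is an $r$-round protocol with $O(d\log n)$ bits and an estimator satisfying $nE\{\hat g-g(\theta)\}^2\le V_r\{\theta,\nabla g(\theta)\}+\delta$ for all large $n$, uniformly over $\theta\in D$.*

*Remark 3.* When $K=1$, the single cohort can compute any estimator, and $\mathcal V_r$ consists of all polynomials in $G$. The constant is then the limit $V_\infty$ of (4).

*Remark 4.* For fixed $K$, the estimator $\hat\sigma^2$ is not efficient even for $r=1$, because one cohort can compute the correction in the proof of Proposition 2 from its own data. So Corollary 1 does need a condition on the cohort sizes.

## 4. Numerical results

Table 1 evaluates (4) at $\rho=\sigma^2=\tau^2=1$, one of the settings simulated by Dicker (2012). Here $q=(3-\sqrt5)/2$. A second round removes more than 95% of the excess variance for each target.

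| Target | $r=1$ | $r=2$ | $r=3$ | Pooled data |
|---|---|---|---|---|
| $\sigma^2$ | 12 | 6.682 | 6.481 | 6.472 |
| $\tau^2$ | 20 | 12.118 | 11.728 | 11.708 |
| $\tau^2/\sigma^2$ | 56 | 29.859 | 28.707 | 28.652 |

*Table 1. Optimal limits of $n$ times the mean squared error, for small cohorts and $o(nd)$ bits.*

## 5. Discussion

Dicker (2012) suggested replacing $\|X^Ty\|^2$ by statistics built from random projections or ridge regression. Corollary 1 applies to all such proposals at once. Any estimator that improves on (2) in local asymptotic minimax risk cannot be computed from one round of $o(nd)$ bits released by small cohorts.

The bounds are minimax over the direction of $\beta$, so they leave room for gains under sparsity. The proofs use normality, known covariance and fixed $r$. We have not found the exact risk for budgets proportional to $nd$, or for protocols in which many cohorts speak one after another.

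## Appendix

### Preliminaries

We use the following standard facts.

**(P1)** The operator norm $\|G\|$ has bounded moments of all orders and converges in probability to $(1+\sqrt\rho)^2$. Also $\langle p(G),h(G)\rangle=\int ph\,d\mu$, where $\mu$ is the Marchenko–Pastur law with mean and variance $\rho$. Its orthonormal polynomials satisfy $\pi_0=1$, $\pi_1=(x-\rho)/\sqrt\rho$, and
$$x\pi_j=\sqrt\rho\,\pi_{j+1}+(1+\rho)\pi_j+\sqrt\rho\,\pi_{j-1},\qquad j\ge1.$$

**(P2)** In the setting of Section 3, the matrices $W_k$ are asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006). That is, $\varphi(R)=\lim d^{-1}E\operatorname{tr}R$ exists for every polynomial $R$ in them, and $\varphi\{h_1(W_{k_1})\cdots h_j(W_{k_j})\}=0$ if neighbouring indices differ and every factor has $\varphi=0$. The limiting spectral law $\nu_k$ of $W_k$ has infinite support, mean $\alpha_k$ and variance $\rho\alpha_k$.

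**(P3)** For a matrix polynomial $P$, we have $\operatorname{Var}(\operatorname{tr}P)=O(1)$. This follows from the Gaussian Poincaré inequality, since the gradient in $X$ has norm at most $C(1+\|G\|)^C\|X\|_F/n$.

**(P4)** If $\gamma$ is a standard Gaussian law in any dimension, then $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$ (Talagrand, 1996). Here $\mathcal W_2$ is the quadratic Wasserstein distance.

To *round* a vector $a$, we clip each coordinate to $[-n^2,n^2]$ and take the nearest multiple of $n^{-3}$. The result $[a]$ costs $O(\log n)$ bits per coordinate. Every vector we round has at most $d$ coordinates and norm $O(n)$ in every $L^p$. Hence $\|[a]-a\|=O(n^{-5/2})$ in every $L^p$.

### Proof of Proposition 1

Write $P=p(G)$ with $p=\sum_{j<2r}p_j\pi_j$, and let $(\sigma^2+\tau^2x/\rho)p=\sum_{j\le2r}\phi_j\pi_j$. Then $\langle P,\Gamma P\Gamma\rangle=\sum_j\phi_j^2$. The constraints say that $p_0=\lambda_1$ and $p_1=\sqrt\rho(\lambda_2-\lambda_1)$, and they give $\phi_0=\lambda^T\theta$. By (P1),
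$$\phi_j=\frac{\tau^2}{\sqrt\rho}\{p_{j-1}+(q+q^{-1})p_j+p_{j+1}\},\qquad j\ge1.$$
For $x\in\{q,q^{-1}\}$, it follows by telescoping that
$$\sum_{j=1}^{2r}(-x)^j\phi_j=-\frac{\tau^2}{\sqrt\rho}(xp_0+p_1).$$

The affine map $(p_2,\dots,p_{2r-1})\mapsto(\phi_1,\dots,\phi_{2r})$ is injective. By dimension, its image is the whole solution set of these two independent equations. Their Gram matrix is $\Lambda_r$, so the least possible value of $\sum_{j\ge1}\phi_j^2$ is $\tau^4z^T\Lambda_r^{-1}z/\rho$. ∎

### Quadratic forms that a protocol cannot predict

In this subsection $\eta\sim N(0,I_n)$ is independent of $X$, and cohort $k$ holds $(X_k,J_k\eta)$. Let $\Pi_i$ consist of $\omega$ and the messages of the first $i$ rounds. Put
$$N(M)=n^{-1/2}(\eta^TM\eta-\operatorname{tr}M),\qquad\text{so that}\qquad EN(M)^2=n^{-1}E\operatorname{tr}(M^TM+M^2).$$
In the setting of Section 2, "matrix polynomial" means a polynomial in $G$. In either setting, let $\mathcal H$ be the Hilbert space obtained by completing the symmetric matrix polynomials under $|\cdot|$. Let $\mathcal P$ be the orthogonal projection onto the closure of $\mathcal V_r$.

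**Proposition A1.** *In the setting of Theorem 1 or Theorem 3, consider $r$-round protocols with $o(nd)$ bits. Every symmetric matrix polynomial $M$ satisfies*
$$\limsup E\big[E\{N(M)\mid\Pi_r\}^2\big]\le2|\mathcal PM|^2.$$

We take $K$ fixed until the last step of the proof.

An *inner letter* of cohort $k$ is a matrix $f(W_k)$, where $f$ is an orthonormal polynomial of positive degree for $\nu_k$. An *end letter* is a matrix $u(W_k)$, where $u$ is an orthonormal polynomial of any degree for $x\,\nu_k(dx)$. A *word of length $j\ge1$* is
$$w=n^{-1}X_{k_0}\,u(W_{k_0})\,f_1(W_{k_1})\cdots f_{j-1}(W_{k_{j-1}})\,v(W_{k_j})\,X_{k_j}^T,$$
where $u,v$ give end letters, the $f_i$ give inner letters, and neighbouring indices differ. The words of length zero are the matrices $J_k(GJ_k)^m$.

A *chain of level $i$*, with *owner* $k_i$, is a vector
$$f_i(W_{k_i})\cdots f_1(W_{k_1})\,u(W_{k_0})\,X_{k_0}^T\eta/\sqrt n$$
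formed by the same rules. Its norm is $O(\sqrt n)$ in every $L^p$. Two words, or two chains, are called equal when they have the same indices and letters.

**Lemma A1.**

(i) *The products (6) with at most $j$ changes of index have the same span as the words of length at most $j$.*

(ii) *If $w$ has positive length and $w'$ is any word, then $\langle w,w'\rangle=\rho\,1\{w=w'\}$.*

(iii) *Chains $a,b$ of the same level satisfy $d^{-1}Ea^Tb\to1\{a=b\}$.*

*Proof.* For $m\ge1$, (6) equals $n^{-1}X_{k_0}W_{k_1}\cdots W_{k_{m-1}}X_{k_m}^T$. Merge runs of equal indices and expand each resulting power in letters. A constant term in an inner position deletes that position and reduces the number of changes. Induction gives one inclusion in (i). Expanding letters in powers gives the other.

For (ii), suppose first that both lengths are positive. The trace of $w^Tw'$ vanishes unless the two words have the same first index and the same last index. In that case
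$$\langle w,w'\rangle=\rho\,\varphi(F^TUF'V),$$
where $F,F'$ are the products of inner letters, $U=(xuu')(W_{k_0})$ and $V=(xvv')(W_{k_j})$. Split each of $U,V$ into its mean and a centered part. Every term containing a centered part is, after a cyclic shift, an alternating product of centered factors. It vanishes by (P2).

This leaves $\rho\varphi(U)\varphi(V)\varphi(F^TF')$. Repeating the splitting at the middle of $F^TF'$ gives $\varphi(F^TF')=1\{F=F'\}$, and (ii) follows from orthonormality of the end letters.

If $w'$ has length zero, the trace vanishes unless both ends of $w$ belong to the cohort of $w'$. Then $F$ is a nonempty product, and $\langle w,w'\rangle=\rho\varphi(UF)$ for a polynomial $U$ in $W_{k_0}$. This is zero by the same splitting.

In (iii) the expectation is zero unless both chains start at the same cohort. Then its limit has the form $\varphi(F^TUF')$, and the same argument applies. ∎

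**Enlarging the protocol.** Fix a finite family of chains, closed under deletion of the leftmost inner letter. Define $\tilde a=a$ at level zero, and $\tilde a=f(W_k)[\tilde b]$ when $a=f(W_k)b$. Require the owner of each chain $a$ of level $i$ to post $[\tilde a]$ in round $i+1$, adding rounds if necessary.

This adds $O(d\log n)$ bits, so the total is still $o(nd)$. It can only increase the left side of Proposition A1. From now on $\Pi_i$ refers to the enlarged protocol. For a chain of level $i$, the vector $\tilde a$ is a function of $\Pi_i$ and its owner's data, and $\|\tilde a-a\|=O(n^{-2})$ in every $L^p$.

For fixed $\omega$, the set of data consistent with given messages is a product over cohorts. Thus the cohorts' data are conditionally independent given $\Pi_i$. This remains true if we also condition on some messages of round $i+1$, and each such message changes only the conditional law of its sender's data.

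**Lemma A2.** *Fix $k$ and $i\ge1$. Let $\Pi'$ consist of $\Pi_{i-1}$ and the message of cohort $k$ in round $i$. Let $\mathcal Y$ be the data of the other cohorts, so that $\Pi_i$ is a function of $(\Pi',\mathcal Y)$. On an extended probability space there is a copy $W'$ of $W_k$ such that:*

(i) *$W'$ is independent of $(\Pi',\mathcal Y)$;*

(ii) *$(W_k,W')$ is conditionally independent of $\mathcal Y$ given $\Pi'$;*

(iii) *$E\|h(W_k)-h(W')\|_F^2=o(n)$ for every polynomial $h$.*

*Proof.* The mutual information between $X_k$ and $\Pi'$ is at most $B\log2$. Given $\Pi'$, and independently of $\mathcal Y$, couple $X_k$ optimally to a matrix $X'$ having the unconditional law of $X_k$. Put $W'=X'^TX'/n$. Then (i) and (ii) hold.

By (P4), $E\|X_k-X'\|_F^2\le2B\log2=o(n^2)$. By (P1),
$$\|h(W_k)-h(W')\|_F=O_P(n^{-1/2})\,\|X_k-X'\|_F=o_P(\sqrt n).$$
The moment bounds in (P1) give the uniform integrability needed for (iii). ∎

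Say that a random vector $a\in\mathbb R^d$ is *hidden from* $\Pi$ if, for some constant $c\ge0$,
$$E\,\mathcal W_2^2\{\mathcal L(a\mid\Pi),N(0,cI)\}=o(n).$$
Equivalently, there is $a'\sim N(0,cI)$, independent of $\Pi$, with $E\|a-a'\|^2=o(n)$. Necessarily $\|a\|^2/d\to c$ in $L^1$.

All our vectors have norm $O(\sqrt n)$ in every $L^p$. So it suffices to show $\|a-a'\|=o_P(\sqrt n)$, and this then holds in every $L^p$. A vector hidden from $\Pi$ is hidden from any function of $\Pi$. A finite sum of hidden vectors that are conditionally independent given $\Pi$ is hidden.

**Lemma A3.** *Every fixed linear combination of level-$i$ chains in the family is hidden from $\Pi_i$.*

*Proof.* At level $i$, vectors $\tilde a$ with different owners are conditionally independent given $\Pi_i$. We may therefore assume that the combination $a$ has a single owner $k$.

At level zero, $a$ is independent of $\Pi_0=\omega$ and spherically symmetric, and $\|a\|^2/d$ converges in probability to a constant. So it is hidden.

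For $i\ge1$, write $a=\sum_th_t(W_k)b_t$. The sum is finite, $\int h_t\,d\nu_k=0$, and the $b_t$ are chains of level $i-1$ owned by other cohorts. Use the notation of Lemma A2. The $\tilde b_t$ are functions of $(\Pi_{i-1},\mathcal Y)$. Their conditional law given $\Pi'$ is the same as given $\Pi_{i-1}$, so by induction they are hidden from $\Pi'$.

Let $R_t=h_t(W_k)-h_t(W')$. By Lemma A2(ii), the Gaussian approximation $b_t'\sim N(0,I)$ to $\tilde b_t$ can be chosen independent of $(\Pi',R_t)$. Then $E\|R_tb_t'\|^2=E\|R_t\|_F^2=o(n)$, and
$$\|R_t\tilde b_t\|\le\|R_t\|\,\|\tilde b_t-b_t'\|+\|R_tb_t'\|=o_P(\sqrt n).$$
So $a$ is within $o_P(\sqrt n)$ of $a^\circ=\sum_th_t(W')\tilde b_t$.

Condition on $(\Pi',\mathcal Y)$, and let $\mathcal S$ be the span of the $\tilde b_t$. The matrix $W'$ keeps its orthogonally invariant law. For each polynomial $h$, it follows that $e^Th(W')e'-e^Te'\int h\,d\nu_k\to0$ in probability, uniformly in the choice of deterministic unit vectors $e,e'$. Hence the projection of $a^\circ$ on $\mathcal S$ has norm $o_P(\sqrt n)$, and
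$$\|a^\circ\|^2=\sum_{t,t'}\tilde b_t^T\tilde b_{t'}\int h_th_{t'}\,d\nu_k+o_P(n)=cd+o_P(n)$$
for a constant $c$. The last step uses the induction hypothesis and polarization.

By invariance under rotations fixing $\mathcal S$, the projection of $a^\circ$ on $\mathcal S^\perp$ has a uniformly distributed direction. Since $\dim\mathcal S$ is bounded, $a^\circ$ can be coupled within $o_P(\sqrt n)$ to a vector whose conditional law is $N(0,cI)$. Thus $a$ is hidden from $(\Pi',\mathcal Y)$, and hence from $\Pi_i$. ∎

Errors of size $o(\sqrt n)$ in two vectors can change their inner product by far more than its standard deviation. The next lemma avoids this difficulty by bounding the conditional variance from below only.

**Lemma A4.** *Let $\xi_1,\xi_2\in\mathbb R^m$ be conditionally independent given $\Pi$. For $l=1,2$, suppose there is $\xi_l'$, independent of $\Pi$, with $\operatorname{Cov}(\xi_l')=c_lI$, $c_l>0$, and $E\|\xi_l-\xi_l'\|^2\le\delta^2c_lm$. Then*
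$$E\operatorname{Var}(\xi_1^T\xi_2\mid\Pi,\xi_2)\ge(1-4\delta)c_1c_2m.$$

*Proof.* Rescale so that $c_l=1$. Put $C_l=\operatorname{Cov}(\xi_l\mid\Pi)$, $D_l=(I-C_l)_+$ and $e_l^2=E(\|\xi_l-\xi_l'\|^2\mid\Pi)$. Let $R$ be the projection onto the range of $D_l$.

The triangle inequality for conditional standard deviations gives $(\operatorname{tr}RC_l)^{1/2}\ge(\operatorname{tr}R)^{1/2}-e_l$. Therefore
$$\operatorname{tr}D_l=\operatorname{tr}R-\operatorname{tr}RC_l\le2e_l\sqrt m,$$
and $E\operatorname{tr}D_l\le2\delta m$.

The conditional variance in the statement equals $\xi_2^TC_1\xi_2$. Since $0\preceq I-D_l\preceq C_l$, its mean given $\Pi$ is at least
$$\operatorname{tr}C_1C_2\ge\operatorname{tr}\{(I-D_1)(I-D_2)\}\ge m-\operatorname{tr}D_1-\operatorname{tr}D_2.\qquad∎$$

*Proof of Proposition A1.* We first show, for fixed $K$, that
$$E\big[E\{N(w)\mid\Pi_r\}^2\big]\to0\quad\text{for every word $w$ of length at least }2r.\tag{7}$$
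For any matrix polynomial $A$, the law of total variance and (P3) give
$$E\big[E\{N(A)\mid\Pi_r\}^2\big]=EN(A)^2-n^{-1}E\operatorname{Var}(\eta^TA\eta\mid\Pi_r)+o(1).\tag{8}$$
In the two cases below, the family of chains is generated by the two halves of $w$. Replacing a chain $a$ by $\tilde a$ changes the quadratic form by $o(1)$ in $L^2$.

*Odd length $2i+1$, with $i\ge r$.* Here $\eta^Tw\eta=a^Tb$, where $a,b$ are chains of level $i$ with different owners. The two middle indices differ, so $w\neq w^T$. Lemma A1 gives $EN(w)^2\to\rho$.

Given $\Pi_i$, the vectors $\tilde a,\tilde b$ are independent. By Lemmas A1 and A3 they are hidden with $c=1$. Lemma A4 gives
$$E\operatorname{Var}(\tilde a^T\tilde b\mid\Pi_i)\ge d-o(n).$$
Conditioning on $\Pi_r$ instead can only increase the left side. So (8) tends to zero.

*Even length $2i$, with $i\ge r$.* Here $\eta^Tw\eta=a_1^TFa_2$, where $F=f(W_k)$ is an inner letter and $a_1,a_2$ are chains of level $i-1$ not owned by $k$. By polarization it suffices to treat $\eta^TA\eta=b^TFb$ in two cases. If $a_1=a_2$, take $b=a_1$ and $c=1$. Otherwise take $b=a_1\pm a_2$ and $c=2$. The symmetric matrix $A$ is a signed sum of $c^2$ distinct words, so $EN(A)^2\to2c^2\rho$.

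Take $\Pi'$, $\mathcal Y$ and $W'$ from Lemma A2. We apply Lemma A4 to $\xi_1=F$ and $\xi_2=\tilde b\tilde b^T$, in the space of symmetric matrices with the Frobenius inner product. Its dimension is $m=d(d+1)/2$, and $\xi_1,\xi_2$ are conditionally independent given $\Pi'$.

The vector $\tilde b$ is hidden from $\Pi_{i-1}$, hence from $\Pi'$, with approximation $b'\sim N(0,cI)$. Set $\xi_2'=b'b'^T$. Its covariance operator is $c_2=2c^2$ times the identity, and $E\|\xi_2-\xi_2'\|_F^2=o(m)$.

Let $F^\circ$ be the traceless part of $f(W')$. The orthogonal group acts irreducibly on traceless symmetric matrices, so the covariance of $F^\circ$ on that space is a scalar $c_1$. Since $f$ has mean zero and variance one under $\nu_k$, we have $c_1m\sim d$. Set
$$\xi_1'=F^\circ+\zeta(c_1/d)^{1/2}I,$$
with an independent $\zeta\sim N(0,1)$. Its covariance operator is $c_1$ times the identity. Lemma A2(iii) and $E\{\operatorname{tr}f(W')\}^2=o(d^2)$ give $E\|\xi_1-\xi_1'\|_F^2=o(c_1m)$.

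Because $F$ is conditionally independent of $\mathcal Y$, Lemma A4 yields
$$E\operatorname{Var}(\tilde b^TF\tilde b\mid\Pi',\mathcal Y)\ge2c^2d-o(n).$$
Since $\Pi_r$ is a function of $(\Pi',\mathcal Y)$, (8) again tends to zero. This proves (7).

*Fixed $K$.* By Lemma A1, $M=M_0+M_1$, where $M_0\in\mathcal V_r$ and $M_1$ is a symmetric combination of words of length at least $2r$. The same lemma shows that $M_1\perp\mathcal V_r$, so $M_0=\mathcal PM$. The claim follows from (7), Jensen's inequality and $EN(M_0)^2\to2|M_0|^2$.

*Small cohorts.* It suffices to prove that $E\{N(\pi_j(G))\mid\Pi_r\}\to0$ in $L^2$ for each $j\ge2r$. Fix $L$, and merge the cohorts into $L$ groups of sizes $n/L+o(n)$. The given protocol is an $r$-round protocol for these groups.

The leading coefficient of $\pi_j$ is $\rho^{-j/2}$. So the part of $\pi_j(G)$ made of words of length $j$ is
$$\rho^{-j/2}\sum n^{-1}X_{k_0}(W_{k_1}-L^{-1}I)\cdots(W_{k_{j-1}}-L^{-1}I)X_{k_j}^T,$$
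summed over the $L(L-1)^j$ sequences with distinct neighbours. By Lemma A1 its squared norm is
$$\rho^{-j}\cdot L(L-1)^j\cdot\rho L^{-2}(\rho/L)^{j-1}=(1-1/L)^j.$$
Since $|\pi_j(G)|=1$, the result for $L$ groups gives
$$\limsup E\big[E\{N(\pi_j(G))\mid\Pi_r\}^2\big]\le2\{1-(1-1/L)^j\}.$$
Now let $L\to\infty$. ∎

### Proof of Theorem 1 and Theorem 3(i)

Write $\theta_0=(\sigma_0^2,\tau_0^2)^T$, $\lambda=\nabla g(\theta_0)$ and $V=V_r(\theta_0,\lambda)$. In this proof $\Gamma$ is evaluated at $\theta_0$.

*Step 1: the normal equations.* By (P1), $P\mapsto\Gamma P\Gamma$ extends to a bounded self-adjoint operator on $\mathcal H$, bounded below by $\sigma_0^4$. The problem (3) therefore has a minimizer $P_*$ in the closure of $\mathcal V_r$. There are Lagrange multipliers $\ell=(\ell_1,\ell_2)^T$ with
$$\mathcal P(\Gamma P_*\Gamma-\ell_1I-\ell_2G/\rho)=0.\tag{9}$$
Taking the inner product with $P_*$ gives $\langle P_*,\Gamma P_*\Gamma\rangle=\ell^T\lambda$. Hence
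$$V=2\kappa^T\lambda,\qquad\text{where }\kappa=(\ell_1,\ \ell_2-\lambda_2\tau_0^4/\rho)^T.$$
Fix $P\in\mathcal V_r$ satisfying the constraints in (3). Such $P$ can be taken arbitrarily close to $P_*$, because $I,G\in\mathcal V_r$.

*Step 2: the prior.* Let $\vartheta=(\sigma^2,t)^T=\theta_0+n^{-1/3}Z$. Here $Z$ has a fixed smooth density with finite Fisher information, supported in the ball of radius $1/2$. Given $\vartheta$, draw $\beta\sim N(0,tI/d)$. As before, $\theta=(\sigma^2,\|\beta\|^2)^T$.

We may assume that $\hat g$ is bounded by $\sup|g|$. The event $\|\theta-\theta_0\|>n^{-1/3}$ has probability $O(e^{-cn^{1/3}})$ for some $c>0$. Linearizing $g$ at $\theta_0$ costs $O(n^{-2/3})$ in $L^2$. It is therefore enough to prove $\liminf E\Delta^2\ge V$, where
$$\Delta=\sqrt n(\hat\psi-\lambda^T\theta),\qquad\hat\psi=\hat g-g(\theta_0)+\lambda^T\theta_0.$$
We may pass to a subsequence along which $E\Delta^2$ has a finite limit.

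*Step 3: a modified score.* Put $\eta=\varepsilon/\sigma$, and define
$$\Gamma_n=\operatorname{Cov}(y\mid X,\vartheta)=\sigma^2I+\frac{nt}{d}G,\qquad \Xi=\sqrt n(\|\beta\|^2-t),$$
$$Y(A)=n^{-1/2}\{y^TAy-\operatorname{tr}(A\Gamma_n)\}.$$
The score for $\vartheta$ in the model $y\mid X\sim N(0,\Gamma_n)$ is
$$S=\frac{\sqrt n}{2}\Big(Y(\Gamma_n^{-2}),\ \frac nd\,Y(\Gamma_n^{-1}G\Gamma_n^{-1})\Big)^T.$$

Let $\mathcal F$ be generated by $(y,X,\vartheta,\omega)$. Given $\mathcal F$, the vectors $\eta$ and $\beta$ are Gaussian with means $\sigma\Gamma_n^{-1}y$ and $(t/d)X^T\Gamma_n^{-1}y$. Their conditional covariances do not depend on $y$. Thus, for $A$ depending on $(X,\vartheta)$,
$$E\{N(A)\mid\mathcal F\}=\sigma^2Y(\Gamma_n^{-1}A\Gamma_n^{-1}),\qquad E(\Xi\mid\mathcal F)=(nt/d)^2\,Y(\Gamma_n^{-1}G\Gamma_n^{-1}).$$
Define
$$M_n=\Gamma_nP\Gamma_n-\kappa_1I-\{\kappa_2n/d+\lambda_2(nt/d)^2\}G,\qquad H=Y(P)-\lambda_2\Xi-\sigma^{-2}N(M_n).$$
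The preceding formulas give the exact identity
$$E(H\mid\mathcal F)=2n^{-1/2}\kappa^TS.$$

*Step 4: the covariance of $\Delta$ and $H$.* The variable $\Delta+\lambda_2\Xi=\sqrt n(\hat\psi-\lambda^T\vartheta)$ is $\mathcal F$-measurable and bounded in $L^2$. Let $\varpi_n$ be the density of $\vartheta$. Integration by parts in $\vartheta$ gives
$$E\{(\Delta+\lambda_2\Xi)H\}=2\kappa^T\lambda-2E\{(\hat\psi-\lambda^T\vartheta)\,\kappa^T\nabla\log\varpi_n(\vartheta)\}=V+O(n^{-1/6}).$$

Given $(X,\vartheta)$, the variables $\Xi$ and $N(M_n)$ are independent and centered. Moreover,
$$E\Xi^2\to\frac{2\tau_0^4}{\rho},\qquad E\{\Xi Y(P)\}=2nE\{(t/d)^2\operatorname{tr}(PG)\}\to\frac{2\lambda_2\tau_0^4}{\rho}.$$
Hence $E(\Xi H)\to0$. Since also $EY(P)^2\to2\langle P,\Gamma P\Gamma\rangle$, we obtain
$$E(\Delta H)\to V,\qquad E\{Y(P)-\lambda_2\Xi\}^2\to V(P):=2\langle P,\Gamma P\Gamma\rangle-\frac{2\lambda_2^2\tau_0^4}{\rho}.\tag{10}$$

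*Step 5: the communication constraint.* The pair $(\beta,\vartheta)$ is independent of $(X,\eta)$, and $y_k=X_k\beta+\sigma J_k\eta$. Add $(\beta,\vartheta)$ to the public randomness. The protocol then has the form required by Proposition A1, and $\Delta$ is a function of the resulting $\Pi_r$.

The coefficients of $M_n$ converge uniformly to those of $M=\Gamma P\Gamma-\ell_1I-\ell_2G/\rho$, so $N(M_n)-N(M)\to0$ in $L^2$. In $E(\Delta H)$ we may replace $N(M)$ by $E\{N(M)\mid\Pi_r\}$. By (10), Proposition A1 and the Cauchy–Schwarz inequality,
$$V\le(\lim E\Delta^2)^{1/2}\big\{V(P)^{1/2}+\sqrt2\,\sigma_0^{-2}|\mathcal PM|\big\}.$$
Let $P\to P_*$. Then $V(P)\to V$, and $\mathcal PM\to0$ by (9). Therefore $\lim E\Delta^2\ge V$. ∎

### Proof of Theorem 2 and Theorem 3(ii)

*Moments.* The law of $(y,G)$ depends on $\beta$ only through $\tau$, so we may take $\beta$ uniform on the sphere of radius $\tau$. For a symmetric matrix polynomial $P$,
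$$E(y^TPy\mid X)=\sigma^2\operatorname{tr}P+\frac{n\tau^2}{d}\operatorname{tr}(PG),$$
$$\operatorname{Var}(y^TPy\mid X)=2\sigma^4\operatorname{tr}P^2+\frac{4n\sigma^2\tau^2}{d}\operatorname{tr}(PGP)+\frac{2n^2\tau^4}{d(d+2)}\Big\{\operatorname{tr}(PGPG)-\frac{(\operatorname{tr}PG)^2}{d}\Big\}.$$
The conditional mean has variance $O(1)$ by (P3). Hence, uniformly over $D$,
$$n^{-1}\operatorname{Var}(y^TPy)\to2\langle P,\Gamma P\Gamma\rangle-2\tau^4\langle P,G\rangle^2/\rho^3.\tag{11}$$
For fixed $\beta$, $y^TPy$ is a polynomial of bounded degree in Gaussian variables. By hypercontractivity its fourth central moment is $O(n^2)$.

*The estimator.* Let $\mathcal U\subset\mathcal V_r$ be a finite-dimensional space containing $I$ and $G$. Let $V^{\mathcal U}$ denote (3) with $\mathcal U$ in place of $\mathcal V_r$. For small cohorts take $\mathcal U=\mathcal V_r$.

For fixed $K$, the functions $V^{\mathcal U}$ and $V_r$ are continuous, because the operator $P\mapsto\Gamma P\Gamma$ is norm-continuous in $\theta$ and uniformly positive on $D$. By Dini's theorem we can choose $\mathcal U$ so that $V^{\mathcal U}\le V_r+\delta/2$ at $\{\theta,\nabla g(\theta)\}$ for all $\theta\in D$.

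Let $(Q_j)$ be an orthonormal basis for the complement of $\operatorname{span}(I,G)$ in $\mathcal U$. Define
$$Z_j=n^{-1}y^TQ_jy-\hat\sigma^2\,n^{-1}E\operatorname{tr}Q_j-\hat\tau^2\,d^{-1}E\operatorname{tr}(Q_jG).$$
Each $Z_j$ has mean zero, and the coefficients of $\hat\sigma^2$ and $\hat\tau^2$ in it tend to zero. Thus $\lambda^T\hat\theta+\sum_jc_jZ_j$ is unbiased for $\lambda^T\theta$. By (11), its smallest asymptotic variance is $V^{\mathcal U}(\theta,\lambda)$, attained at coefficients $c_j(\theta,\lambda)$ that are continuous.

Let $\bar\theta$ be the point of $D$ nearest to $\hat\theta$, and set
$$\hat g=g(\hat\theta)+\sum_jc_j\{\bar\theta,\nabla g(\bar\theta)\}Z_j.$$
Both $\hat\theta-\theta$ and $Z_j$ are $O(n^{-1/2})$ in $L^4$. Taylor's formula and Hölder's inequality give, with $\lambda=\nabla g(\theta)$,
$$\hat g-g(\theta)=\lambda^T(\hat\theta-\theta)+\sum_jc_j(\theta,\lambda)Z_j+o(n^{-1/2})$$
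in $L^2$, uniformly over $D$. This gives the stated risk.

*The protocol.* For small cohorts, cohort $k$ posts $\|y_k\|^2$ and its rounded contributions to $b_0,\dots,b_{r-1}$, as in Section 2.1.

For fixed $K$, expand a basis of $\mathcal U$ in words of length at most $2r-1$. If $w$ has length zero, one cohort can compute $y^Twy$. Otherwise $y^Twy$ is the inner product of two chains of level at most $r-1$, with $y$ in place of $\eta$. These can be posted, rounded, in $r$ rounds.

In both cases the cost is $O(Kd\log n)$ bits. Rounding changes $\hat\theta$ and the $Z_j$ by $O(n^{-1})$ in $L^4$, so the expansion above is unaffected. ∎

### Proof of Proposition 2

Choose disjoint unions of cohorts $I_1,I_2,I_3$, each containing $\alpha n+o(n)$ observations, where $\alpha=\min(\epsilon/2,1/4)$. Every cohort posts the rounded summaries needed for (2). The cohorts in $I_2$ also post the sign vector $\mathbf s_i\in\{\pm1\}^d$ of each of their rows $x_i$. The total is at most $\epsilon nd$ bits for large $n$.

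Write $v_i=y_ix_i$ and $R_i=\mathbf s_i\mathbf s_i^T-I$. Up to negligible rounding error, the messages determine
$$T=n^{-3}\Big(\sum_{a\in I_1}v_a\Big)^T\Big(\sum_{b\in I_2}R_b\Big)\Big(\sum_{c\in I_3}v_c\Big).$$
The $R_b$ are independent, with mean zero and zero diagonal, and $E(u^TR_bu')^2\le2\|u\|^2\|u'\|^2$ for fixed $u,u'$. The two outer sums have mean squared norm $O(n^2)$. Hence $ET=0$ and $ET^2\le C_1/n$, uniformly over $D$.

To compute the covariance with $\hat\sigma^2$, write
$$n(n+1)\hat\sigma^2=\sum_iy_i^2(d+n+1-\|x_i\|^2)-\sum_{i\ne j}v_i^Tv_j.$$
Fix $(a,b,c)\in I_1\times I_2\times I_3$, and put $h=v_a^TR_bv_c$ and $\gamma=\sum_{l\ne m}\beta_l^2\beta_m^2\ge0$. Only terms involving observation $b$ are correlated with $h$. We have $Ev_i=\beta$ and $Ev_iv_i^T=s^2I+2\beta\beta^T$. For $l\ne m$,
$$E\{(R_b)_{lm}v_b\}=\frac2\pi(\beta_me_l+\beta_le_m),\qquad E\big(|x_{bl}x_{bm}|\,\|x_b\|^2\big)=\frac2\pi(d+2).$$
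These identities give
$$E\{h\,y_b^2(d+n+1-\|x_b\|^2)\}=\frac4\pi(n-1)\gamma,$$
$$E(h\,v_b^Tv_j)=\begin{cases}\dfrac4\pi\gamma,&j\notin\{a,b,c\},\\[6pt] \dfrac2\pi\{(d-1)s^2\tau^2+4\gamma\},&j\in\{a,c\}.\end{cases}$$
Adding the contributions,
$$n(n+1)E(h\hat\sigma^2)=-\frac4\pi\big\{(n+3)\gamma+2(d-1)s^2\tau^2\big\}.$$

Therefore $\operatorname{Cov}(\hat\sigma^2,T)\le-c_1/n$ for some $c_1>0$ and all large $n$, uniformly over $D$. The estimator $\tilde\sigma^2=\hat\sigma^2+(c_1/C_1)T$ is unbiased and satisfies
$$n\operatorname{Var}(\tilde\sigma^2)\le n\operatorname{Var}(\hat\sigma^2)-c_1^2/C_1.$$
Since $n\operatorname{Var}(\hat\sigma^2)\to2(\rho s^4+\sigma^4+\tau^4)$ uniformly over $D$, the rounded version has the stated property with $c=c_1^2/(2C_1)$. ∎
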